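# Certifying Stable Instances of Euclidean $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dutta, Vijayaraghavan and Wang call a $k$-means instance $\varepsilon$-additive perturbation stable if its optimal clustering survives moving each point by $\varepsilon$ times the largest distance between two means. They solve such instances for $k=2$, and for all $k$ under a separation condition. Their algorithms take these hypotheses on trust. We ask: *can an efficient algorithm also confirm, on every stable instance, that its answer is optimal?*

We first show that the largest possible stability of an instance with many large clusters is $\sqrt2/6\approx0.2357$. For every $\varepsilon<\sqrt2/6$, we then prove that confirming optimality on $\varepsilon$-stable instances is coNP-hard, even on instances that their algorithm solves in $\widetilde O(n^2kd)$ time. It is also NP-hard, given the optimal clustering, to tell stability near $\sqrt2/6$ from stability near $0$. The number of clusters must grow for these bounds to hold: for fixed $k$ and $\varepsilon$, we find and confirm the optimum in polynomial time.

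## 1 Introduction

Stability assumptions offer one explanation of why clustering is intractable in theory and routine in practice. A guarantee under such an assumption is conditional, and someone holding a dataset does not know whether the condition holds. For this reason Ben-David [Ben15] lists efficient testability among his requirements for a notion of clusterability.

This paper concerns two questions. *Does stability make the optimal clustering easy to verify? Can the stability of a dataset be measured?*

In Euclidean $k$-means, the input is a set $X$ of $n$ points in $\mathbb R^d$. The goal is to place $k$ centers so that the sum of squared distances from the points to their nearest centers is as small as possible. Let $D$ be the largest distance between two optimal centers. Dutta, Vijayaraghavan and Wang [DVW17] call $X$ *$\varepsilon$-additive perturbation stable* ($\varepsilon$-APS) if its optimal clustering is unique and stays optimal whenever each point moves by at most $\varepsilon D$. Because the scale is $D$ and not the diameter of $X$, clusters may contain very remote points. They obtain three results that matter here.

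- Stable clusters lie in separated cones, and $\varepsilon$-APS $2$-means can be solved in time $dn^{\mathrm{poly}(1/\varepsilon)}$.
- For any $k$, the optimum can be found in time $\widetilde O(n^2kd)$ if the cones are far enough apart. This condition is called $(\rho,\Delta,\varepsilon)$-separation.
- Several real datasets satisfy the cone condition, which they offer as evidence of stability.

A natural improvement would be to make these algorithms *robust* in the sense of [RS03, MMV14]. On every input, a robust algorithm either returns an optimal clustering or correctly reports that the input is not $\varepsilon$-APS. (This use of the word is unrelated to outliers.) We show that this improvement is available for fixed $k$ and unavailable for general $k$.

### 1.1 Certifying additive stability and our contributions

**The range of the stability parameter.** It is shown in [DVW17] that $\varepsilon\le1/2$. With many large clusters, the true limit is smaller.

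**Proposition 1.1 (Maximum stability).** As $k\to\infty$ and $n/k\to\infty$, every $\varepsilon$-APS instance has $\varepsilon\le\sqrt2/6+o(1)$. Every $\varepsilon<\sqrt2/6$ is attained with $k$ and $n/k$ arbitrarily large.

**Confirming optimality.** Our main lower bound covers this whole range.

**Informal Theorem 1.2.** Fix any $\varepsilon<\sqrt2/6$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time robust algorithm for $\varepsilon$-APS $k$-means. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound, efficiently checkable proof system has polynomial-size proofs of optimality for all $\varepsilon$-APS instances.

The stable instances in this theorem have equal-sized clusters and are $(1,1/k,1/2)$-separated. This exceeds the separation required in [DVW17] by a factor of order $k$, so their algorithm finds the optimum on all of them.

The theorem also limits convex relaxations. Unless $\mathrm P=\mathrm{NP}$, no efficiently solvable relaxation is exact on all these instances. This covers the Peng–Wei semidefinite program [PW07] and any fixed number of rounds of a hierarchy built on it.

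**Measuring stability.** Knowing the optimal clustering does not reveal how stable it is.

**Informal Theorem 1.3.** Fix $0<\gamma<\varepsilon<\sqrt2/6$. Given an instance and its optimal clustering, it is NP-hard to tell whether the instance is $\varepsilon$-APS or not even $\gamma$-APS.

On instances with many large clusters, always guessing $\sqrt2/12$ estimates the stability to within $\sqrt2/12+o(1)$. Unless $\mathrm P=\mathrm{NP}$, no efficient algorithm guarantees a smaller constant error. The cone statistic tabulated in [DVW17] is at least $1/2-1/k$ in both cases of the theorem.

**A fixed number of clusters.** The guarantee of [DVW17] for $k=2$ can be made robust, and extends to every fixed $k$.

**Informal Theorem 1.4.** There is a deterministic robust algorithm for $\varepsilon$-APS $k$-means that runs in polynomial time for all fixed $k$ and $\varepsilon>0$.

**The construction.** We place $k$ heavy clusters at the vertices of a regular simplex and give each one a single remote point inside its cone. The only serious competitor to this clustering merges two clusters and spends the freed center on remote points taken from many clusters. We show that the saving available from this center is NP-hard to approximate within any constant factor. We also prove a sharp stability inequality for the simplex. Its slack vanishes as $\varepsilon\to\sqrt2/6$, which is why we need an arbitrarily large gap.

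### 1.2 Comparisons to other related work

Multiplicative stability was introduced by Bilu and Linial [BL12] and developed for clustering in [ABS12, AMM17]. In that model, enough stability often brings a certificate with it. Convex relaxations are exact on sufficiently stable instances of Max Cut and Multiway Cut [MMV14] and of $k$-center [CG18]. For $k$-means, certificates are known under distributional assumptions [IMPV15]. Our results show that additive stability behaves differently, all the way up to its maximum.

The closest result we know is due to Ravichandran and Reyzin [RR26]. They solve sum-of-radii clustering in finite metrics under any constant multiplicative stability, and prove that recognizing stability at a given level is coNP-complete. We treat Euclidean $k$-means under additive perturbations. Our hardness holds across a gap spanning the entire range of the parameter, and it applies to optimality as well as to stability.

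The lower bounds of Ben-David and Reyzin [BR11] and of Friggstad, Khodamoradi and Salavatipour [FKS18] concern *finding* the optimum under other stability notions. The diameter-scaled notion of additive stability is due to Ackerman and Ben-David [AB09].

The saving from one center is a $0/1$, positive semidefinite variant of QP-Ratio. Bhaskara et al. [BCMV11] proved that QP-Ratio has no approximation scheme unless $\mathrm P=\mathrm{NP}$, and ruled out constant factors under an average-case hypothesis. Appendix B proves the statement we need. It borrows the smoothing of label cover from Khot [Kho02], composition with an expander from Moshkovitz [Mos14], and the encoding of label cover as a linear subspace from [GRSW12, BRS17]. Section 4 uses a weighted form of the sampling argument of Inaba, Katoh and Imai [IKI94].

## 2 Preliminaries

An instance consists of an integer $k\ge2$ and a multiset $X$ of $n>k$ points. Inputs to algorithms have rational coordinates. We write $x_+=\max(x,0)$.

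For a nonempty multiset $S$ with mean $\mu(S)$, let $\operatorname{cost}(S)=\sum_{x\in S}\|x-\mu(S)\|^2$. A clustering $\mathcal C$ is a partition into $k$ nonempty parts, and $\operatorname{cost}(\mathcal C)$ is the sum of their costs. For centers $c=(c_1,\dots,c_k)$, let $\operatorname{cost}(X;c)=\sum_x\min_j\|x-c_j\|^2$. Every point $p$ satisfies

$$\sum_{x\in S}\|x-p\|^2=\operatorname{cost}(S)+|S|\,\|p-\mu(S)\|^2. \tag{1}$$

Hence minimizing over clusterings and minimizing over centers give the same value. In an optimal clustering, each point is at least as close to its own mean as to any other.

## 3 Stability definitions and geometric properties

### 3.1 Stability and separation

Both definitions come from [DVW17]. For a clustering $C_1,\dots,C_k$, write $\mu_i=\mu(C_i)$ and $D=\max_{i,j}\|\mu_i-\mu_j\|$.

**Definition 3.1 ($\varepsilon$-APS).** An instance is $\varepsilon$-APS if it has a unique optimal clustering, and this clustering remains optimal after any movement of each point by at most $\varepsilon D$.

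A unique optimum has $D>0$, since otherwise every clustering would be optimal.

**Definition 3.2 ($(\rho,\Delta,\varepsilon)$-separation).** A clustering is $(\rho,\Delta,\varepsilon)$-separated if the following holds for all $i\ne j$, with $u$ the unit vector along $\mu_i-\mu_j$. We have $\|\mu_i-\mu_j\|\ge\rho+2\Delta$, and every $x\in C_i$ satisfies

$$\|(x-\mu_i)_{u^\perp}\|\le\tfrac1\varepsilon\big(\langle x-\mu_i,u\rangle+\Delta\big).$$

Theorem 5.2 of [DVW17] recovers the optimal clustering in time $\widetilde O(n^2kd)$ if it is separated with $\rho=\Omega(\Delta/\varepsilon^2+\beta\Delta/\varepsilon)$, where $\beta$ bounds the ratio of cluster sizes.

### 3.2 The largest possible stability

A center placed in the middle of the instance can take a few points from every cluster. This gives the first half of Proposition 1.1.

**Lemma 3.3.** Let $0<\gamma\le1/6$. No instance with $k>2/\gamma^2$ and $n\ge4k/\gamma$ is $(\sqrt2/6+\gamma)$-APS.

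*Proof.* Suppose one is, and scale it so that $D=\sqrt2$. Movements of length $\delta=1/3+\gamma\le1/2$ are then allowed. By Jung's theorem, a Euclidean set of diameter $D$ lies in a ball of radius $D/\sqrt2$. So we may assume $\|\mu_i\|\le1$ for all $i$.

Let $C_k$ be a smallest cluster. For $i<k$, write $\mu_i=\|\mu_i\|u_i$ with $u_i$ a unit vector, and choose a uniformly random $T_i\subseteq C_i$ of size $\lfloor\gamma|C_i|\rfloor$. Move $T_i$ by $-\delta u_i$ and the rest of $C_i$ by $\delta u_i$. The new mean is $\mu_i'=\mu_i+(1-2t_i)\delta u_i$, where $t_i=|T_i|/|C_i|\le\gamma$.

Now use the centers $\mu_1',\dots,\mu_{k-1}',0$, and send $C_k$ and all the $T_i$ to $0$. The cost of $C_k$ rises by at most $n/k$. A moved point $y$ of $T_i$ saves $\|y-\mu_i'\|^2-\|y\|^2$. This is affine in $y$, and $y$ has expectation $\mu_i-\delta u_i$. So the expected saving per point is

$$4\delta^2(1-t_i)^2-(\|\mu_i\|-\delta)^2\ \ge\ 4\delta^2-2\gamma-(1-\delta)^2\ =\ 3\gamma(1+\delta)-2\gamma\ \ge\ 2\gamma .$$

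The sets $T_i$ contain at least $\gamma n/2-k\ge\gamma n/4$ points. Some choice of them therefore saves at least $\gamma^2n/2>n/k$, contradicting stability. ∎

### 3.3 Stability of the regular simplex

Let $e_1,\dots,e_k$ be orthonormal vectors in $\mathbb R^d$. Their pairwise distance is $\sqrt2$, so $\varepsilon=\sqrt2/6$ corresponds to movements of length $1/3$. Given centers $c_1,\dots,c_k$, call $e_i$ *unserved* if every center is farther than $1/3$ from it.

**Lemma 3.4.** Let $0\le\delta<1/3$. Let $Y_i$ consist of $N$ points within distance $\delta$ of $e_i$, and let $Y=\bigcup_iY_i$. If $c_1,\dots,c_k$ leave $b$ vertices unserved, then

$$\operatorname{cost}(Y;c)\ \ge\ \sum_i\operatorname{cost}(Y_i)+(1/3-\delta)^2Nb .$$

*Proof.* Define

$$s(r)=\min\{1,\tfrac12(3r-1)_+\},\qquad g(r)=\min\{\tfrac89,\,1-s(r)\}=\min\{\tfrac89,\,\tfrac32(1-r)_+\}.$$

Think of $g(\|c_j-e_i\|)$ as the help that center $j$ gives to cluster $i$. We show that a center has at most $8/9$ to give, and that a cluster needs more than $8/9$ to lower its cost.

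*Step 1: every point $p$ satisfies $\sum_i g(\|p-e_i\|)\le8/9$.* Let $I=\{i:\|p-e_i\|<1\}$ and $h=|I|$. The claim is clear for $h\le1$. Otherwise let $\bar e$ be the mean of $\{e_i:i\in I\}$. We have $\sum_{i\in I}\langle e_i-p,e_i-\bar e\rangle=h-1$ and $\|e_i-\bar e\|^2=(h-1)/h$. Cauchy–Schwarz gives $\sum_{i\in I}\|p-e_i\|\ge\sqrt{h(h-1)}$. Hence the total help is at most

$$\tfrac32\big(h-\sqrt{h(h-1)}\big)\le\tfrac32(2-\sqrt2)<\tfrac89 .$$

*Step 2: the excess cost of one cluster.* Fix $i$, and number the centers in increasing order of $r_j=\|c_j-e_i\|$. Put $s_j=s(r_j)$. Let $t_j$ be the fraction of $Y_i$ assigned to $c_j$, and let $m_j$ be the mean of these points (or $e_i$ if there are none). By (1),

$$\Psi_i:=\frac{\operatorname{cost}(Y_i;c)-\operatorname{cost}(Y_i)}N=\sum_jt_j\|m_j-c_j\|^2-\sum_jt_j\|m_j-\mu(Y_i)\|^2 .$$

Let $t=\min\{1-t_1,1/2\}$. The last sum can only grow if we replace $\mu(Y_i)$ by $e_i+(1-2t)(m_1-e_i)$. All the $m_j$ are within $1/3$ of $e_i$. So this sum is at most $1/9$ if $t=1/2$, and otherwise at most $\frac19[(1-t)(2t)^2+t(2-2t)^2]$. In both cases the bound equals $\frac49t(1-t)$.

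In the first sum, $\|m_j-c_j\|^2\ge(r_j-\delta)_+^2\ge\frac49s_j^2+\chi_i$, where $\chi_i=(1/3-\delta)^2$ if $e_i$ is unserved and $\chi_i=0$ otherwise. Therefore

$$\Psi_i-\chi_i\ \ge\ \tfrac49\big[(1-t)s_1^2+ts_2^2-t(1-t)\big]\ \ge\ \tfrac19P,$$

where minimizing over real $t$ gives

$$P=4s_1^2-(1+s_1^2-s_2^2)^2=\big((s_1+s_2)^2-1\big)\big(1-(s_2-s_1)^2\big).$$

*Step 3: $P\ge\frac43\big(\frac89-g(r_1)-g(r_2)\big)$.* Recall that $0\le s_1\le s_2\le1$, and let $\sigma=s_1+s_2$.

- Suppose $s_1\le1/9$. The right side is $-\frac43g(r_2)$, and $P=2s_1^2(1+s_2^2)-s_1^4-(1-s_2^2)^2\ge-(1-s_2^2)^2$. Since $(1-s)(1+s)^2\le\frac{32}{27}$ on $[0,1]$, we have $(1-s_2^2)^2\le\min\{1,\frac{32}{27}(1-s_2)\}\le\frac43g(r_2)$.
- Suppose $s_1>1/9$ and $\sigma\le1$. The right side is $\frac43(\sigma-\frac{10}9)$. We have $P\ge\sigma^2-1$, which exceeds it by $(\sigma-\frac23)^2+\frac1{27}$.
- Suppose $s_1>1/9$ and $\sigma=1+y$ with $0<y\le1$. The right side is $\frac43(y-\frac19)$. As $s_2-s_1\le1-y$, we have $P\ge y^2(4-y^2)\ge3y^2$, and $3y^2$ exceeds the right side by $3(y-\frac29)^2$.

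Summing over the clusters and applying Step 1 to each center,

$$\sum_i(\Psi_i-\chi_i)\ \ge\ \tfrac4{27}\Big(\tfrac89k-\sum_j\sum_ig(\|c_j-e_i\|)\Big)\ \ge\ 0. \qquad∎$$

Optimal centers for $Y$ thus have $b=0$, so each $e_i$ has its own center within distance $1/3$. Since $2/3<\sqrt2-2/3$, the unique optimal clustering is $Y_1,\dots,Y_k$. Hence $N$ copies of each $e_i$ form an $\varepsilon$-APS instance for every $\varepsilon<\sqrt2/6$. This completes the proof of Proposition 1.1.

## 4 Certification for fixed $k$

**Theorem 4.1.** For $0<\varepsilon\le1$, there is a deterministic robust algorithm for $\varepsilon$-APS $k$-means. Its running time is $n^{O(k^4/\varepsilon^6)}$ times a polynomial in the input length.

### 4.1 Checkable consequences of stability

If $n<10k/\varepsilon^2$, we try every clustering. If all points coincide, every clustering is optimal. Assume neither holds, and translate $X$ to have mean $0$. For a clustering $\mathcal C$, put $m=\min_i|C_i|$, $\delta=\varepsilon D$ and $\kappa=m\delta^2/256$. The next lemma is proved in Appendix A.

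**Lemma 4.2.** If $X$ is $\varepsilon$-APS, its optimal clustering $\mathcal C$ has the following properties.

(a) $D>0$ and $m\ge\varepsilon^2n/(5k)$.

(b) $\|x-\mu_j\|\ge\|x-\mu_i\|+\delta/2$ for all $x\in C_i$ and $j\ne i$.

(c) $\sum_{x\in S}\|x\|\le4D\sqrt{kn|S|}/\varepsilon$ for all $S\subseteq X$.

(d) Any $k$ centers of cost at most $\operatorname{cost}(\mathcal C)+\kappa$ include a center within $\delta/16$ of each $\mu_i$.

Property (d) quantifies over all centers, so we check it on a finite list. Choose a rational $s$ between $\frac1n\sum_x\|x\|$ and twice that value. Give each point the weight $\omega_x=\lfloor\|x\|/s\rfloor+1$. Then $\sum_x\omega_x\le2n$ and $\|x\|\le s\omega_x\le\|x\|+s$. Property (c) gives $s\le8D\sqrt k/\varepsilon$, and so it implies

(c′) $s\sum_{x\in S}\omega_x\le12D\sqrt{kn|S|}/\varepsilon$ for all $S\subseteq X$.

This can be checked exactly by sorting the weights. Let $t=\lceil2^{18}k^3/\varepsilon^6\rceil$ and

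$$\mathcal L=\Big\{\frac A{Bt}\sum_{l=1}^t\frac{x_l}{\omega_{x_l}}\ :\ x_1,\dots,x_t\in X,\ A\in[2n],\ B\in[n]\Big\}.$$

**Algorithm 4.3.**

1. Find the cheapest tuple of centers in $\mathcal L^k$, and let $\mathcal C$ be its nearest-center partition.
2. Check that $\mathcal C$ has $k$ nonempty parts and satisfies (a), (b) and (c′). Check (d) for the tuples in $\mathcal L^k$.
3. Return $\mathcal C$ if all checks pass. Otherwise report that $X$ is not $\varepsilon$-APS.

### 4.2 Proof of Theorem 4.1

The running time follows from $|\mathcal L|\le2n^{t+2}$.

Suppose some clustering satisfies (a) and (c′). Given a nonempty $S\subseteq X$, set $A=\sum_{x\in S}\omega_x$ and $B=|S|$. Sample $x_1,\dots,x_t$ independently from $S$ with probabilities $\omega_x/A$. The resulting point $p\in\mathcal L$ has expectation $\mu(S)$, and

$$|S|\cdot\mathbb E\|p-\mu(S)\|^2\le\frac{A^2s^2}{|S|t}\le\frac{144\,knD^2}{\varepsilon^2t}\le\frac\kappa k .$$

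So for every clustering $S_1,\dots,S_k$, there is a tuple $c\in\mathcal L^k$ with

$$\sum_j|S_j|\,\|c_j-\mu(S_j)\|^2\le\kappa. \tag{2}$$

*Stable inputs are accepted.* Apply (2) to the optimal clustering. By (1), the tuple found in step 1 costs at most $\kappa$ more than the optimum. By (b), the means are at least $\delta/2$ apart, so (d) matches them one-to-one with centers within $\delta/16$. By (b) again, step 1 finds the optimal clustering. It passes all checks by Lemma 4.2.

*Every returned clustering is optimal.* Suppose $\mathcal C$ passes. Let $S_1,\dots,S_k$ be any optimal clustering, and take $c$ as in (2). Assigning each $S_j$ to $c_j$ costs at most $\operatorname{cost}(\mathcal C)+\kappa$. By the checks of (b) and (d), we may renumber so that $\|c_i-\mu_i\|\le\delta/16$ for all $i$.

Assigning each $C_i$ to $c_i$ costs at least $\operatorname{cost}(\mathcal C)$. By (b), each point assigned elsewhere pays at least $(3\delta/8)^2\ge\delta^2/8$ more. So the two assignments differ on at most $m/32$ points, and every $|S_i|\ge m/2$.

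Now (2) gives $\|c_i-\mu(S_i)\|\le\delta/8$, hence $\|\mu(S_i)-\mu_i\|<\delta/4$. By (b), the unique nearest of the means $\mu(S_j)$ to a point of $C_i$ is $\mu(S_i)$. Therefore $S_i=C_i$ for all $i$. ∎

## 5 Certification for general $k$

**Theorem 5.1.** Fix $0<\varepsilon<\sqrt2/6$ and a rational $0<\gamma\le1/2$. From a 3CNF formula $\varphi$, one can construct in polynomial time two instances $X$ and $X'$, each with a *planted* clustering. Each planted clustering has $k$ equal-sized clusters and is $(1,1/k,1/2)$-separated. Moreover:

1. If $\varphi$ is unsatisfiable, both instances are $\varepsilon$-APS, and their planted clusterings are optimal.
2. If $\varphi$ is satisfiable, the planted clustering of $X$ is not optimal. The planted clustering of $X'$ is its unique optimum, but $X'$ is not $\gamma$-APS.

The informal theorems follow directly. A robust algorithm returns the planted clustering of $X$ exactly when $\varphi$ is unsatisfiable. A proof of its optimality refutes $\varphi$. Comparing its cost with the value of a relaxation that is exact on stable instances also decides $\varphi$. The instance $X'$ gives Informal Theorem 1.3.

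The theorem makes no claim for $\varepsilon\ge\sqrt2/6$. By Lemma 3.3, any fixed $\varepsilon>\sqrt2/6$ forces either $k$ or the average cluster size to be bounded.

For vectors $w=(w_1,\dots,w_k)$, define

$$\nu(w)=\max_{\emptyset\ne S\subseteq[k]}\frac{\|\sum_{i\in S}w_i\|^2}{|S|}=\max_p\sum_i\big(\|w_i\|^2-\|w_i-p\|^2\big)_+ . \tag{3}$$

The two expressions agree by (1). Thus $\nu(w)$ is the most that one new center can save if the points are currently served from the origin. The first expression shows that $\sqrt\nu$ satisfies the triangle inequality. The following lemma is proved in Appendix B.

**Lemma 5.2.** Fix $\alpha=1/h$, with $h\ge2$ an integer. There is a polynomial-time map from 3CNF formulas to rational vectors $w_1,\dots,w_k$ of norm at most $\alpha$. It gives $\nu(w)=1$ if the formula is satisfiable, and $\nu(w)\le\alpha^2$ otherwise.

**The instances.** Fix $\delta$ with $\sqrt2\,\varepsilon<\delta<1/3$. Let $\chi=(1/3-\delta)^2$, and apply Lemma 5.2 with $\alpha^2\le\chi/8$. Adding zero vectors does not change $\nu$, so we may assume that $k$ exceeds any given constant. Asymptotic notation refers to $k\to\infty$ with $\varepsilon$ and $\gamma$ fixed.

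Take orthonormal $e_1,\dots,e_k$ in new coordinates. Let $\lambda=2$ for $X$ and $\lambda=1-\gamma$ for $X'$, and set

$$R=k^2,\qquad N=\lceil(1+\alpha^2)R^2/\lambda\rceil,\qquad z_i=R(\alpha e_i+w_i).$$

The planted cluster $C_i$ has two parts:

- a *core*, consisting of $N$ copies of $e_i-z_i/N$;
- one *remote point*, $e_i+z_i$.

Its mean is $e_i$, so $D=\sqrt2$. We have $\|z_i\|\le\sqrt2\,\alpha R$ and $N=\Theta(k^4)$, so $kR=o(N)$. Also $\nu(z)=R^2(\alpha^2+\nu(w))$, which gives

$$\nu(z)\le\chi N/2\ \text{ if $\varphi$ is unsatisfiable},\qquad \nu(z)=(\lambda+o(1))N\ \text{ if $\varphi$ is satisfiable}. \tag{4}$$

To check separation, let $u=(e_i-e_j)/\sqrt2$. The remote point satisfies $\|z_i\|\le\sqrt2\,\alpha R=2\langle z_i,u\rangle$. The core is within $O(k^{-2})$ of $e_i$. Finally $\sqrt2\ge1+2/k$. So Definition 3.2 holds with parameters $(1,1/k,1/2)$.

Theorem 5.1 now follows from two lemmas.

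**Lemma 5.3.** Suppose $\varphi$ is unsatisfiable. In either instance, after each point moves by at most $\sqrt2\,\varepsilon$, the planted clustering is the unique optimum.

**Lemma 5.4.** Suppose $\varphi$ is satisfiable. Then conclusion 2 of Theorem 5.1 holds.

### 5.1 Proof of Lemma 5.3

Let $Y$ be the perturbed instance, with cores $Y_i$ and remote points $y_i$. Each $Y_i$ lies within $\sqrt2\,\varepsilon+o(1)\le\delta$ of $e_i$. Put

$$\Gamma=\sum_i\operatorname{cost}(Y_i)+\sum_i\|y_i\|^2 .$$

We record three facts that hold whether or not $\varphi$ is satisfiable.

**(F1)** *The planted clustering costs at most $\Gamma+o(N)$.*

Use the means of the cores as centers. Each remote point then pays $\|y_i\|^2+O(R)$.

**(F2)** *If at most $b$ centers have norm greater than $2$, the remote points pay at least $\sum_i\|y_i\|^2-b(\nu(z)+o(N))-o(N)$.*

A remote point served by a center of norm at most $2$ pays at least $\|y_i\|^2-O(R)$. By (3), each other center saves at most $\nu(y)$ in total. Since $\|y_i-z_i\|\le2$, we have $\sqrt{\nu(y)}\le\sqrt{\nu(z)}+2\sqrt k$. So $\nu(y)\le\nu(z)+o(N)$.

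**(F3)** *If $\|c_i-e_i\|\le1/3$ for all $i$, then $c_i$ is the unique nearest center of every point of the $i$th planted cluster.*

For core points, this follows from $2/3<\sqrt2-2/3$. For the remote point and $j\neq i$,

$$\|y_i-c_j\|^2-\|y_i-c_i\|^2\ \ge\ 2\langle z_i,c_i-c_j\rangle-O(1)\ \ge\ 2\alpha R\Big(1-\frac{2\sqrt2}3\Big)-O(1)\ >\ 0 .$$

Now let $c$ be the means of any optimal clustering of $Y$, and let $b$ be the number of unserved vertices. The other $k-b$ vertices are served by distinct centers, each of norm at most $2$. Lemma 3.4, (F2) and (4) give

$$\operatorname{cost}(Y;c)\ \ge\ \Gamma+b\,(\chi/2-o(1))N-o(N).$$

Comparing with (F1) forces $b=0$. By (F3), the clustering is the planted one. ∎

### 5.2 Proof of Lemma 5.4

*A competing clustering.* Let $0\le\theta\le1/2$, and translate $C_1$ and $C_2$ towards each other by $\theta D$ each. The planted cost does not change, and it is at least $\sum_i\|z_i\|^2$.

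Let $S$ attain $\nu(z)$, and let $\bar z$ be the mean of $\{z_i:i\in S\}$. Use the centers $\frac12(e_1+e_2),e_3,\dots,e_k,\bar z$. The cores pay at most $(1-2\theta)^2N+o(N)$ in total. The $i$th remote point pays at most $\|z_i-\bar z\|^2+O(R)$ if $i\in S$, and at most $\|z_i\|^2+O(R)$ otherwise. By (4), the total is at most

$$\sum_i\|z_i\|^2+\big((1-2\theta)^2-\lambda+o(1)\big)N .$$

For $X$, take $\theta=0$. The planted cost exceeds the optimum by at least $(1-o(1))N$. For $X'$, take $\theta=\gamma$. Since $(1-2\gamma)^2<1-\gamma$, a movement by $\gamma D$ makes the planted clustering suboptimal.

*Optimality in $X'$.* Let $c$ be the means of an optimal clustering of the unperturbed $X'$. Assign each point to a nearest center, breaking ties by index, so that no core is split. By optimality, each center with a nonempty cell is the mean of that cell.

Let $b$ be the number of cells with no core. The remote points have total norm $o(N)$, so every other cell has a center of norm at most $1+o(1)$. Distinct cores are at squared distance $2-o(1)$. Hence a cell with $j$ cores pays at least $(j-1)(1-o(1))N$ on them. The numbers $j-1$ sum to $b$ over the cells that contain cores.

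Each core has cost zero on its own, so (F2) and (4) give

$$\operatorname{cost}(X';c)\ \ge\ \Gamma+b\,(\gamma-o(1))N-o(N).$$

By (F1), $b=0$. Every cell then contains exactly one core, and its center is within $o(1)$ of the corresponding $e_i$. By (F3), the clustering is the planted one. ∎

## Appendix A: Certification for fixed $k$

### A.1 Proof of Lemma 4.2

**(a)** We noted $D>0$ in Section 3.1. Let $C_i$ be a largest cluster and $C_j$ a smallest, with $i\neq j$. Then $|C_i|\ge n/k\ge10$. Sort $C_i$ along a unit vector $v$. Move its top $\lfloor|C_i|/2\rfloor$ points by $\delta v$ and the others by $-\delta v$.

The movements have nonnegative covariance with the points, so the cost of $C_i$ rises by at least $\frac45|C_i|\delta^2$. Replacing $\mu_i$ and $\mu_j$ by the centers $\mu_i\pm\delta v$ undoes this rise. It costs $C_j$ at most $m(D+\delta)^2\le4mD^2$ extra. Stability gives $m\ge\varepsilon^2|C_i|/5\ge\varepsilon^2n/(5k)$. In particular $m\ge2$.

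**(b)** Keep $x$ fixed, and move the rest of $C_i$ by $\delta$ in the direction of $\mu_i-x$ (any direction if $x=\mu_i$). The mean recedes from $x$ by at least $\delta/2$. The clustering is still optimal, so this mean is still at least as close to $x$ as $\mu_j$ is.

**(c)** Let $T\subseteq C_i$ be nonempty, and let $y=\sum_{x\in T}(x-\mu_i)$. Serving $T$ from its mean and everything else from $\mu_i$ costs at most $\operatorname{cost}(\mathcal C)+nD^2-\|y\|^2/|T|$. So $\|y\|\le D\sqrt{n|T|}$.

Fix $j\ne i$. Squaring (b) gives $\delta\|x-\mu_i\|\le D^2+2\langle x-\mu_i,\mu_i-\mu_j\rangle$. Summing over $T$,

$$\sum_{x\in T}\|x-\mu_i\|\le\frac{|T|D^2+2D\|y\|}{\delta}\le\frac{3D\sqrt{n|T|}}\varepsilon .$$

Apply this to each $S\cap C_i$, and use $\sum_i\sqrt{|S\cap C_i|}\le\sqrt{k|S|}$. Since $X$ has mean $0$, we also have $\|\mu_i\|\le D$, and (c) follows.

**(d)** Suppose every center is farther than $\delta/16$ from $\mu_i$, and let $c(x)$ be a center nearest to $x$. Move each $x\in C_i$ by the vector $f_x$ of length $\delta/16$ along $c(x)-\mu_i$. Let $\bar f$ be the mean of the $f_x$.

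The moved cluster costs $\sum_{x\in C_i}\|x+f_x-\mu_i\|^2-|C_i|\|\bar f\|^2$. By stability, $\mathcal C$ still costs no more than the assignment $x\mapsto c(x)$. Expanding this comparison,

$$\operatorname{cost}(X;c)-\operatorname{cost}(\mathcal C)\ \ge\ 2\sum_{x\in C_i}\langle f_x,c(x)-\mu_i\rangle-|C_i|\|\bar f\|^2\ >\ |C_i|(\delta/16)^2\ \ge\ \kappa. \qquad∎$$

## Appendix B: Certification for general $k$

We prove Lemma 5.2 by passing from a formula to a game, then to a subspace, and then to a family of vectors.

### B.1 A smooth game that is sound on small sets

A *game* has a vertex set $V$, an alphabet $\Sigma$, and a distribution over edges $(u,v,\pi,\pi')$. Each of $u$ and $v$ is uniform on $V$, and $\pi,\pi'$ map $\Sigma$ to a common finite set. Labelings $\sigma,\sigma':V\to\Sigma$ *satisfy* the edge if $\pi(\sigma(u))=\pi'(\sigma'(v))$. The *value* of the game is the largest probability of satisfying an edge.

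We use three published results.

- There is $c>0$ for which 3SAT reduces in polynomial time to the following gap problem. Given a formula with three distinct variables per clause, decide whether it is satisfiable or every assignment violates at least a $c$ fraction of the clauses [Fei98].
- If a two-prover game has value at most $1-c'$ and a bounded number of answers, its $r$-fold parallel repetition has value $2^{-\Omega(r)}$. The implied constant depends only on $c'$ and the bound on the answers [Raz98].
- For each $\eta>0$, regular multigraphs of constant degree, with all nontrivial normalized eigenvalues at most $\eta$ in absolute value, can be built in polynomial time on any number of vertices. (Add loops to the expanders of [Din07, Lemma 2.1] and take powers.)

**Lemma B.1.** For each $\zeta>0$ there is $q$ such that, for each integer $T\ge1$, 3SAT reduces in polynomial time to games with a constant-size alphabet and the following properties.

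1. If the formula is satisfiable, some $\sigma=\sigma'$ satisfies every edge.
2. Otherwise, for all $\sigma,\sigma'$ and $U\subseteq V$, we have $\Pr[u,v\in U\text{ and the edge is satisfied}]\le\zeta|U|/|V|$.
3. All the maps are at most $q$-to-one.
4. Conditioned on $u$, two fixed distinct labels collide under $\pi$ with probability at most $1/T$. The same holds for $v$ and $\pi'$.

*Proof.* Start with the gap formula. The vertices of $G_0$ are its clauses, each labeled by one of its seven satisfying assignments. Pick a random clause $u$, a random variable in it, and a random clause $v$ containing that variable. The maps restrict the labels to the variables shared by $u$ and $v$. This distribution is symmetric, so both endpoints are uniform.

Suppose the formula is unsatisfiable. Given $\sigma'$, assign each variable its value in $\sigma'(v)$ for a random clause $v$ containing it. This assignment disagrees with $\sigma(u)$ on some variable of every clause $u$ that it violates. Hence $G_0$ has value at most $1-c/3$. Let $G_1$ be a parallel repetition of $G_0$ with value at most $\zeta^2/2$ in this case.

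Next take an expander $H$ on the vertices of $G_1$, with $\eta^2\le\zeta/2$. In the game $G_2$, a label of $u$ lists one $G_1$-label for each $H$-edge at $u$, intended for the other end of that edge. To sample an edge of $G_2$, sample an edge $(x,y,\pi,\pi')$ of $G_1$, and take independent $H$-steps from $x$ to $u$ and from $y$ to $v$. The maps read the entries for these steps and apply $\pi$ and $\pi'$.

Labelings of $G_2$ induce random labelings of $G_1$ with the same expected value. So $G_2$ also has value at most $\zeta^2/2$, which gives property 2 when $\beta=|U|/|V|$ is at least $\zeta/2$. For smaller $\beta$, let $f(x)$ be the probability that an $H$-step from $x$ lands in $U$. Then

$$\Pr[u,v\in U]=\mathbb E[f(x)f(y)]\le\mathbb E f^2\le\beta^2+\eta^2\beta\le\zeta\beta .$$

Let $q$ be the alphabet size of $G_2$. The vertices and labels of the final game are $T$-tuples of those of $G_2$. To sample an edge, choose a uniform $i\in[T]$, sample a $G_2$-edge in coordinate $i$, and give both endpoints the same uniform vertices elsewhere. The maps act by the $G_2$-maps in coordinate $i$ and by the identity elsewhere.

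Property 1 is preserved at every step, and property 3 is immediate. Property 2 follows by conditioning on $i$ and on the other coordinates. Two distinct labels can collide only if they differ in coordinate $i$ alone, and $i$ is uniform given either endpoint. This is property 4. ∎

### B.2 A subspace of flat vectors

**Lemma B.2.** For each $\tau>0$, 3SAT reduces in polynomial time to rational subspaces $W\subseteq(\mathbb R^\Sigma)^V$, with $|\Sigma|$ constant, such that the following holds. If the formula is satisfiable, $W$ contains a vector in which every block is a standard basis vector. Otherwise every $a=(a_v)_{v\in V}\in W$ satisfies

$$\sum_v\|a_v\|_\infty^2\le\tau\sum_v\|a_v\|^2 .$$

*Proof.* Take a game from Lemma B.1. For $b\in\mathbb R^\Sigma$, let $\pi b$ be the vector of sums of $b$ over the fibers of $\pi$. Define $W$ by the equations $\pi a_u=\pi'a_v$ for all edges. Property 1 gives the satisfiable case.

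In the other case, take a nonzero $a\in W$ and scale it so that $\mathbb E_u\|a_u\|^2=1$. Let $m_u=\|a_u\|_\infty$, attained at the label $\sigma(u)$. Fix $\theta>0$, and call a label *large* at $u$ if its entry exceeds $\theta\|a_u\|/(4q)$ in absolute value. A vertex has at most $K=16q^2/\theta^2$ large labels. We bound $\mathbb E\,m_u^2$ by placing each edge in the first of the following classes that applies.

*Class 1: $m_u\le\theta\max\{\|a_u\|,\|a_v\|\}$.* These edges contribute at most $2\theta^2$.

*Class 2: two large labels of $u$ collide under $\pi$.* By property 4, these contribute at most $K^2/T$.

On every remaining edge, $\sigma(u)$ is the only large label in its fiber. The other labels in that fiber contribute at most $\theta\|a_u\|/4\le m_u/4$. So the entry of $\pi a_u=\pi'a_v$ at $\pi(\sigma(u))$ has absolute value at least $3m_u/4$. By Cauchy–Schwarz, $m_u^2\le2q\|a_v\|^2$.

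*Class 3: two large labels of $v$ collide under $\pi'$.* By the last inequality and property 4, these contribute at most $2qK^2/T$.

*Class 4: all other edges.* The fiber of $\pi'$ over $\pi(\sigma(u))$ has at most one large label. The rest of the fiber contributes at most $\theta\|a_v\|/4\le m_u/4$. So the fiber contains a label whose entry has absolute value at least $m_u/2>\theta\|a_v\|/2$. In particular $m_u\le2\min\{\|a_u\|,\|a_v\|\}$.

Choose $\sigma'(v)$ uniformly among the at most $4/\theta^2$ labels whose entries exceed $\theta\|a_v\|/2$ in absolute value, or arbitrarily if there are none. Each edge of class 4 is then satisfied with probability at least $\theta^2/4$. On the other hand, apply property 2 to $U=\{v:\|a_v\|^2>x\}$ and integrate over $x\geq0$. For every $\sigma'$, this gives

$$\mathbb E\big[\min\{\|a_u\|^2,\|a_v\|^2\}\cdot\mathbf 1_{\text{satisfied}}\big]\le\zeta .$$

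So class 4 contributes at most $16\zeta/\theta^2$.

Altogether $\mathbb E\,m_u^2\le2\theta^2+16\zeta/\theta^2+3qK^2/T$. Choose $\theta$, then $\zeta$, and then $T$, to make each term at most $\tau/3$. This is possible because $q$ does not depend on $T$. ∎

### B.3 Proof of Lemma 5.2

We test each block against random sign vectors at $L$ different sparsities. A basis vector gives values of the same size at every sparsity, so one set can collect them all. A flat vector gives values of $L$ different sizes, and any one set captures only a small share.

For $\ell\in[L]$, let $p_\ell=16^{-\ell}$. Let $\mathcal D_\ell$ be the distribution of $\xi\in\{-1,0,1\}^\Sigma$ with independent coordinates, each equal to $1$ and to $-1$ with probability $p_\ell/2$. Define the weights

$$\omega(\xi)=\frac1L\sum_{\ell=1}^L\frac{\mathcal D_\ell(\xi)}{p_\ell},\qquad\text{so that}\qquad\sum_\xi\omega(\xi)\langle b,\xi\rangle^2=\|b\|^2\ \text{ for all }b\in\mathbb R^\Sigma. \tag{5}$$

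**Lemma B.3.** Let $0\le\phi(\xi)\le1$ and $s=\sum_\xi\omega(\xi)\phi(\xi)$. For every $b\in\mathbb R^\Sigma$,

$$\Big(\sum_\xi\omega(\xi)\phi(\xi)|\langle b,\xi\rangle|\Big)^2\le s\Big(\frac{32}L\|b\|^2+16^L\|b\|_\infty^2\Big).$$

*Proof.* Assume $\|b\|=1$. If $\|b\|_\infty^2>p_L$, the bound follows from Cauchy–Schwarz and (5).

Otherwise, under $\mathcal D_\ell$, the variable $\langle b,\xi\rangle$ has second moment $p_\ell$ and fourth moment at most $3p_\ell^2+p_\ell\|b\|_\infty^2\le4p_\ell^2$. Also $\mathbb E_\ell\,\phi\le x_\ell:=Lp_\ell s$, and we may assume $s>0$. The second moment and Hölder's inequality give

$$\frac{\mathbb E_\ell[\phi\,|\langle b,\xi\rangle|]}{Lp_\ell}\le\frac{\sqrt{2p_\ell}\,\min\{1,x_\ell^{3/4}\}}{Lp_\ell}=\sqrt{\frac{2s}L}\,\min\{x_\ell^{-1/2},x_\ell^{1/4}\}.$$

Consecutive values $x_\ell$ differ by a factor of $16$, so the minima sum to at most $4/3+2<4$. Sum over $\ell$ and square. ∎

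Choose $L$, and then $\tau$, so that $64/L+2\cdot16^L\tau\le\alpha^2$. Take $W$ from Lemma B.2. The orthogonal projection $\Pi$ onto $W$ is a rational matrix computable in polynomial time.

Choose a constant integer $M_0\geq1$ such that $M=2M_0^2$ makes every $M\omega(\xi)$ an integer. Let $\xi^{(v)}$ be the vector with $\xi$ in block $v$ and zeros elsewhere. Let the family $w'$ contain $M\omega(\xi)$ copies of $\Pi\xi^{(v)}$ for each pair $(v,\xi)$. Then

$$\nu(w')=\max_{a\in W,\ \|a\|\le1}\ \max_{S\neq\emptyset}\ \frac1{|S|}\Big(\sum_{(v,\xi)\in S}\langle a_v,\xi\rangle\Big)^2,$$

where $S$ ranges over sub-multisets of the family.

*Satisfiable case.* Replacing $a$ by $-a$ if needed, the inner sum is nonnegative. By Cauchy–Schwarz, the ratio is then at most $M\sum_{v,\xi}\omega(\xi)\langle a_v,\xi\rangle_+^2$. This is at most $M/2$, by (5) and the symmetry $\omega(\xi)=\omega(-\xi)$.

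For equality, let $a\in W$ have as its blocks the basis vectors at labels $\sigma(v)$, scaled by $|V|^{-1/2}$. Let $S$ contain all copies of the pairs with $\xi_{\sigma(v)}=1$. Then $|S|=M|V|/2$, and the ratio is $|S|/|V|$. So $\nu(w')=M/2=M_0^2$.

*Unsatisfiable case.* Apply Lemma B.3 in each block $v$, with $\phi(\xi)$ the fraction of the copies of $(v,\xi)$ that lie in $S$. The resulting values of $s$ sum to $|S|/M$. Cauchy–Schwarz over the blocks and Lemma B.2 give

$$\nu(w')\le M\big(32/L+16^L\tau\big)\le\alpha^2M_0^2 .$$

Finally, let $w$ contain $h^2$ copies of $w'_i/(hM_0)$ for each $i$. The second expression in (3) gives $\nu(w)=\nu(w')/M_0^2$. In both cases $\|w_i'\|^2\le\nu(w')\le M_0^2$, so every vector of $w$ has norm at most $1/h=\alpha$. ∎
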